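# Lavrentiev Regularization Without Splitting for Ill-Posed Hammerstein Integral Equations with Monotone Nonlinear Part

Claude

*Autonomous unpublished manuscript*

## Abstract

We apply Lavrentiev's method directly to the non-monotone equation $KF(x)=y$, where $K$ is an integral operator and $F$ is the superposition operator of a continuous nondecreasing function $f$. Suppose first that $f$ is a nonconstant function of one variable, with Lipschitz constant $L$ and slopes not bounded away from zero. In $L^2$, for positive self-adjoint $K$, the worst-case noise amplification is exactly $\alpha^{-1}\sqrt{1+L\|K\|/(4\alpha)}$. In the maximum norm it is $O(1/\alpha)$ if and only if $K$ satisfies a maximum principle, and we find the limiting constant. Abel operators satisfy this principle up to order one, and above that order the amplification is exponential. For noise bounded in the maximum norm and a known initial value, an adaptive parameter choice gives optimal error bounds for Abel equations on Hölder classes and for Volterra equations with smooth kernels positive on the diagonal. The constants do not depend on $f$, and no differentiability of $f$ is needed.

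**Mathematics Subject Classification:** 65J20, 65R30, 47J06, 47H30

**Keywords:** Hammerstein equation, Lavrentiev regularization, Maximum principle, Balancing principle

## 1 Introduction

This paper is concerned with the stable solution of the Hammerstein equation of the first kind

$$KF(x)=y,\qquad (Kz)(s)=\int_\Omega k(s,t)z(t)\,dt,\qquad F(x)(t)=f(t,x(t)), \tag{1}$$

where $f$ is continuous and nondecreasing in its second variable. We suppose that (1) has a continuous solution $\hat x$ and that only a continuous approximation $y^\delta$ of $y$ is known.

George and Kunhanandan [5] treat such equations, for an abstract monotone $F$ in Hilbert space, in two stages:

$$z=(K+\alpha I)^{-1}y^\delta,\qquad F(x)+\beta(x-x_0)=z. \tag{2}$$

They take $\beta=1$, and they use Tikhonov regularization in the first stage unless $K$ is positive and self-adjoint. Their reason for splitting is that $KF$ is in general not monotone, so that the usual theory does not cover the Lavrentiev equation

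$$KF(x)+\alpha(x-x_0)=y^\delta. \tag{3}$$

We ask how much is actually lost in (3), and for which kernels the splitting is unnecessary.

Put $T_\alpha=KF+\alpha I$. Let $\Lambda_p(\alpha)\in(0,\infty]$ be the least constant such that

$$\|x-\tilde x\|_p\le\Lambda_p(\alpha)\,\|T_\alpha x-T_\alpha\tilde x\|_p,\qquad x,\tilde x\in C(\Omega). \tag{4}$$

This is the factor by which (3) amplifies noise in $L^p$, in the worst case over $\hat x$ and $x_0$ (take $\hat x=x_0=\tilde x$). For a monotone operator in Hilbert space the factor is at most $1/\alpha$.

Call $f$ *degenerate* if it is independent of $t$, locally Lipschitz and nonconstant, and $\operatorname{ess\,inf}f'=0$. Examples are $\xi^3$, $\tanh\xi$ and $\max\{\xi,0\}$. For every degenerate $f$, and every $K$ satisfying the continuity condition in Assumption 2.1, we prove the following.

- For $p<\infty$ the order $1/\alpha$ is never attained: $\Lambda_p(\alpha)\ge c\,\alpha^{-1-1/p}$ for small $\alpha$. If $K$ is positive and self-adjoint with norm $\kappa$ on $L^2$, and $f$ has Lipschitz constant $L<\infty$, then
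$$\Lambda_2(\alpha)=\frac1\alpha\sqrt{1+\frac{\kappa L}{4\alpha}}.$$
- In the maximum norm, $\alpha\Lambda_\infty(\alpha)\to1+M(K)$ as $\alpha\to0$. Here $M(K)\in[1,\infty]$ is the least constant in the maximum principle
$$\|Ku\|_\infty\le M\,\sup\{|Ku(t)|:\ u(t)\,Ku(t)>0\},\qquad u\in C(\Omega). \tag{5}$$

We verify (5) for the Dirichlet Green operator, for Abel operators of order at most one, and for Volterra operators with a $C^2$ kernel positive on the diagonal. For the last class, with uniform noise bounds and $\hat x(0)$ known, we obtain an optimality result for each individual solution and each monotone $f(t,\xi)$. Once the uncertainty left by the data is small, the adaptive method's error is at most a fixed multiple of that uncertainty or of the noise level, whichever is larger (Theorem 5.3).

The theory of Lavrentiev's method in [1, 7, 16] assumes that the whole operator is monotone, and Janno [8] treats operators close to monotone ones. Plato [12] covers linear Abel equations, including the maximum norm. For Hammerstein equations, [6] assumes that $F'(x_0)$ is boundedly invertible. To our knowledge, the rates for local regularization in [2, 9] likewise require $\partial f/\partial\xi$ to stay away from zero. The convergence theorems of [13] for compositions of monotone operators need a factor with a Lipschitz inverse. Our error bounds need none of these conditions.

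Several ingredients are known. Solvability and comparison results under the classical complete maximum principle go back to [4, 10], and Theorem 4.1(a) is an argument of that kind. The sign condition in (5) is related to the $P_0$-matrix condition, which characterizes unique solvability in finite dimensions [15]. The upper bound for $\Lambda_2$ reflects the geometry of a product of two firmly nonexpansive maps [14]. The parameter choice is that of [11], and the use of a local modulus as a benchmark is borrowed from statistics [3]. What we believe to be new is the exactness of the stability bounds for each pair $(K,f)$, the criterion (5) with its threshold for Abel operators, and the optimal error bounds for degenerate nonlinearities.

Section 2 contains the assumptions and two lemmas. Sections 3 and 4 treat stability in $L^p$ and in the maximum norm. Error bounds are proved in Section 5, and Section 6 summarizes the algorithm.

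## 2 Preparatory Results

Let $\Omega$ be the closure of a nonempty bounded open set in a Euclidean space. All functions are real, and $\|\cdot\|$ denotes the maximum norm. The first two assumptions hold throughout.

**Assumption 2.1** *The map $s\mapsto k(s,\cdot)$ is continuous from $\Omega$ to $L^1(\Omega)$, and $K\ne0$.*

**Assumption 2.2** *The function $f$ is continuous on $\Omega\times\mathbb R$ and nondecreasing in its second variable.*

The third is used only for lower bounds on $\Lambda_p$.

**Assumption 2.3** *The function $f(t,\xi)=f(\xi)$ is locally Lipschitz, $\operatorname{ess\,inf}f'=0$, and $L:=\operatorname{ess\,sup}f'\in(0,\infty]$.*

By Assumption 2.1, $K:L^\infty(\Omega)\to C(\Omega)$ is compact. Since $\{k(s,\cdot):s\in\Omega\}$ is compact in $L^1$,

$$z_n\to z\ \text{ weak* in }L^\infty\quad\Longrightarrow\quad\|Kz_n-Kz\|\to0. \tag{6}$$

In particular, (6) applies to bounded sequences converging almost everywhere. We also use the standard fact that every measurable function $\Omega\to[0,1]$ is the weak* limit of a sequence of indicator functions.

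The first lemma shows that one degenerate nonlinearity imitates all nonnegative weights bounded by $L$.

**LEMMA 2.4** *Let Assumption 2.3 hold, let $1\le p\le\infty$, and suppose $\Lambda_p(\alpha)<\infty$. If $a\in L^\infty(\Omega)$, $0\le a\le L$ and $e\in C(\Omega)$, then*

$$\|e\|_p\le\Lambda_p(\alpha)\,\|K(ae)+\alpha e\|_p. \tag{7}$$

*For $p<\infty$ this also holds for all $e\in L^\infty(\Omega)$.*

**Proof.** Fix $e\in C(\Omega)$. For $x\in C(\Omega)$ and $\eta>0$, (4) gives

$$\|e\|_p\le\Lambda_p(\alpha)\,\Big\|K\frac{F(x+\eta e)-F(x)}{\eta}+\alpha e\Big\|_p.$$

By bounded almost everywhere approximation and (6), this extends to $x\in L^\infty$. Let $f$ be differentiable at $\xi_1$ and $\xi_2$, and let $\chi$ be an indicator function. Taking $x=\xi_1(1-\chi)+\xi_2\chi$ and letting $\eta\to0$, we obtain (7) for $a=f'(\xi_1)(1-\chi)+f'(\xi_2)\chi$.

By (6), inequality (7) is preserved under weak* limits of sequences of weights. It therefore holds whenever $f'(\xi_1)\le a\le f'(\xi_2)$. Letting $f'(\xi_1)\to0$ and $f'(\xi_2)\to L$, and truncating $a$ accordingly, gives the first assertion. The second follows by approximating $e$ boundedly almost everywhere. ∎

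### 2.1 Adaptive choice of the parameter

Let $\|y-y^\delta\|\le\delta$ with $0<\delta<1$. Write $x_\alpha^\delta$ for the solution of (3), and $x_\alpha$ for the solution with $y$ in place of $y^\delta$. Theorem 4.1 will show that, if (5) holds with a finite $M$, these exist, are unique and satisfy

$$\|x_\alpha^\delta-x_\alpha\|\le(1+M)\,\delta/\alpha. \tag{8}$$

Fix $\mu>1$. Let $N$ be the least integer with $\mu^{-N}\le\delta$, and put $\alpha_i=\mu^i\delta$ for $0\le i\le N$. Following Pereverzev and Schock [11], define

$$i_*=\max\big\{i:\ \|x^\delta_{\alpha_i}-x^\delta_{\alpha_j}\|\le2(2+M)\mu^{-j}\ \text{ for }0\le j\le i\big\},\qquad x^\delta=x^\delta_{\alpha_{i_*}}. \tag{9}$$

**LEMMA 2.5** *(cf. [11]) Assume (8). Let $\delta\le H\le1$, and suppose that $\|x_\alpha-\hat x\|\le\delta/\alpha$ for $0<\alpha\le\delta/H$. Then*

$$\|x^\delta-\hat x\|\le3\mu(2+M)H.$$

**Proof.** Let $l$ be the largest $i\le N$ with $\mu^{-i}\ge H$. Then $\mu^{-l}\le\mu H$. For $j\le l$ we have $\alpha_j\le\delta/H$, so $\|x^\delta_{\alpha_j}-\hat x\|\le(2+M)\mu^{-j}$. Hence $l$ belongs to the set in (9), and $i_*\ge l$. It follows that

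$$\|x^\delta-\hat x\|\le\|x^\delta-x^\delta_{\alpha_l}\|+\|x^\delta_{\alpha_l}-\hat x\|\le3(2+M)\mu^{-l}.\qquad∎$$

## 3 Stability in $L^p$

Both lower bounds in this section place most of the noise on a finely distributed set whose density is of order $\alpha$.

**THEOREM 3.1** *Let Assumption 2.3 hold and let $1\le p<\infty$. There is $c>0$ such that $\Lambda_p(\alpha)\ge c\,\alpha^{-1-1/p}$ for all small $\alpha$.*

**Proof.** We may suppose $\Lambda_p(\alpha)<\infty$. Fix $v\in C(\Omega)$ with $g=Kv\ne0$. Put $L_0=\min\{L,1\}$ and $\theta=\alpha/L_0$, and assume $\theta\le1/2$. Choose indicator functions $\chi_n\to\theta$ weak*, and set

$$a_n=L_0\chi_n,\qquad e_n=\chi_nv-(1-\chi_n)g.$$

By (6), $K(a_ne_n)=L_0K(\chi_nv)\to\alpha g$ uniformly. Hence

$$K(a_ne_n)+\alpha e_n=\alpha\chi_n(v+g)+o(1).$$

Passing to the limit in (7), we obtain

$$(1-\theta)^{1/p}\|g\|_p\le\Lambda_p(\alpha)\,\alpha\,\theta^{1/p}\big(\|v\|_p+\|g\|_p\big),$$

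which proves the claim. ∎

**THEOREM 3.2** *Let Assumption 2.3 hold with $L<\infty$. Suppose that $K$ extends to a bounded positive self-adjoint operator on $L^2(\Omega)$ with norm $\kappa$. Then for every $\alpha>0$,*

$$\Lambda_2(\alpha)=\frac1\alpha\sqrt{1+\frac{\kappa L}{4\alpha}}. \tag{10}$$

**Proof.** Put $c=\kappa L/\alpha$. Given $x,\tilde x\in C(\Omega)$, let

$$e=x-\tilde x,\qquad q=\frac{F(x)-F(\tilde x)}L,\qquad g=\frac L\alpha Kq.$$

Then $T_\alpha x-T_\alpha\tilde x=\alpha(e+g)$, and $|q-e/2|\le|e|/2$ pointwise. Since $\|Kq\|_2^2\le\kappa\langle Kq,q\rangle$,

$$\frac2c\|g\|_2^2\le2\langle g,q\rangle\le\langle g,e\rangle+\|g\|_2\|e\|_2.$$

Consequently

$$\|e+g\|_2^2\ge\|e\|_2^2-2\|g\|_2\|e\|_2+\Big(1+\frac4c\Big)\|g\|_2^2\ge\frac4{c+4}\|e\|_2^2.$$

This is the upper bound in (10).

For the lower bound put $\theta=1/(c+4)$ and choose indicator functions $\chi_n\to\theta$ weak*. Since $\kappa$ is an approximate eigenvalue of $K$, for each $\eta>0$ there is $\phi\in C(\Omega)$ with $\|\phi\|_2=1$ and $\|K\phi-\kappa\phi\|_2\le\eta$. Take

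$$a_n=L\chi_n,\qquad e_n=(2\chi_n-1)\phi,$$

so that $\|e_n\|_2=1$. By (6), $\alpha^{-1}K(a_ne_n)\to(L\theta/\alpha)K\phi$. This limit is within $L\theta\eta/\alpha$ of $c\theta\phi=(1-4\theta)\phi$ in $L^2$. Moreover,

$$\|(1-4\theta)\phi+e_n\|_2^2=4\int_\Omega(\chi_n-2\theta)^2\phi^2\,dt\longrightarrow4\theta.$$

Thus (7) gives $1\le\alpha\Lambda_2(\alpha)\big(2\sqrt\theta+L\theta\eta/\alpha\big)$. Letting $\eta\to0$ proves (10). ∎

## 4 Stability in the Maximum Norm

For $u\in C(\Omega)$ put

$$\sigma(u)=\sup\{|Ku(t)|:\ u(t)\,Ku(t)>0\},$$

with $\sup\emptyset=0$. Then (5) reads $\|Ku\|\le M\sigma(u)$, and

$$1/M(K)=\inf\{\sigma(u):\ u\in C(\Omega),\ \|Ku\|=1\}. \tag{11}$$

Monotonicity of $K$ asks that $u\cdot Ku$ have a nonnegative integral. Condition (5) asks that it be positive at a single point where $|Ku|$ is comparable to its maximum.

**THEOREM 4.1**

*(a) If (5) holds with $M<\infty$, then for every $\alpha>0$ the map $T_\alpha$ is a bijection of $C(\Omega)$, and $\alpha\Lambda_\infty(\alpha)\le1+M$.*

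*(b) Under Assumption 2.3, whether $M(K)$ is finite or not,*

$$\lim_{\alpha\to0}\alpha\Lambda_\infty(\alpha)=1+M(K).$$

*In particular, if $\Lambda_\infty(\alpha)=O(1/\alpha)$ as $\alpha\to0$ for one degenerate $f$, then the same holds for every $f$ satisfying Assumption 2.2.*

**Proof.** (a) Let $e=x-\tilde x$, $u=(F(x)-F(\tilde x))/\alpha$ and

$$w=e+Ku=(T_\alpha x-T_\alpha\tilde x)/\alpha.$$

At a point where $u\,Ku>0$, monotonicity of $f$ shows that $e$, $u$ and $Ku$ have the same sign, so $|Ku|\le|w|$ there. Hence $\|Ku\|\le M\|w\|$ and $\|e\|\le(1+M)\|w\|$. This proves the estimate and injectivity.

Let $b\in C(\Omega)$, and suppose $x=\lambda(b-KF(x))/\alpha$ with $0\le\lambda\le1$. The estimate just proved, applied to $\lambda f$ and $\tilde x=0$, gives

$$\alpha\|x\|\le(1+M)\|b-KF(0)\|.$$

Since $KF$ is continuous and compact on $C(\Omega)$, Schaefer's fixed point theorem yields a solution of $T_\alpha x=b$.

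(b) Let $u\in C(\Omega)$ and $g=Ku$ with $\|g\|=|g(t_0)|=1$, and let $\rho>\sigma(u)$. The compact sets

$$A_n^\pm=\{t\in\Omega:\ \pm u(t)\ge1/n,\ |t-t_0|\ge1/n\}$$

are disjoint and do not contain $t_0$. By Tietze's theorem there is $w_n\in C(\Omega)$ with

$$\|w_n\|\le\rho,\qquad w_n=\pm\rho\ \text{ on }A_n^\pm,\qquad w_n(t_0)=-\rho\,g(t_0).$$

Put $e_n=w_n-g$. Then $\|e_n\|\ge1+\rho$. On $A_n^\pm$ we have $\pm g\le\sigma(u)$, and so $\pm e_n\ge\rho-\sigma(u)>0$.

Define $D_n=u/e_n$ on $A_n^+\cup A_n^-$ and $D_n=0$ elsewhere. Each $D_n$ is bounded and nonnegative, and $D_ne_n\to u$ boundedly almost everywhere. For fixed $n$ and small $\alpha$, the weight $a=\alpha D_n$ is at most $L$, and

$$K(ae_n)+\alpha e_n=\alpha\big(w_n+K(D_ne_n-u)\big).$$

Lemma 2.4 therefore gives

$$\liminf_{\alpha\to0}\alpha\Lambda_\infty(\alpha)\ge\frac{1+\rho}{\rho+\|K(D_ne_n-u)\|}.$$

By (6), the right side tends to $1+1/\rho$ as $n\to\infty$. By (11), $\rho$ can be taken arbitrarily close to $1/M(K)$. Together with (a), this proves (b). ∎

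### 4.1 Kernels satisfying the maximum principle

On $\Omega=[0,1]$ the Abel operator of order $\nu>0$ is

$$(J^\nu z)(s)=\frac1{\Gamma(\nu)}\int_0^s(s-t)^{\nu-1}z(t)\,dt.$$

Let $0<\nu<1$. Suppose that $g$ is absolutely continuous on $[0,1]$, of class $C^1$ on $(0,1]$, and $g(0)=0$. Then $g=J^\nu u$ with $u=J^{1-\nu}g'$. Extending $g$ by zero to the left and integrating by parts gives Marchaud's formula

$$\Gamma(1-\nu)\,u(t)=\nu\int_0^\infty\frac{g(t)-g(t-r)}{r^{1+\nu}}\,dr,\qquad0<t\le1. \tag{12}$$

We call $(Kz)(s)=\int_0^sk(s,t)z(t)\,dt$ a *regular Volterra operator* if $k$ is $C^2$ on the triangle $0\le t\le s\le1$ and $k(t,t)>0$ on $[0,1]$. Such an operator need be neither positivity preserving nor monotone, as $k(s,t)=1-10(s-t)$ shows.

**LEMMA 4.2** *For a regular Volterra operator there is $B\ge0$ such that, for all $u\in C[0,1]$ and $g=Ku$,*

$$|g'(s)-k(s,s)u(s)|\le B\max_{[0,s]}|g|,\qquad0\le s\le1. \tag{13}$$

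*For $k=1$ one can take $B=0$.*

**Proof.** Put $U(t)=\int_0^tk(r,r)u(r)\,dr$ and $\tilde k(s,t)=k(s,t)/k(t,t)$. Integration by parts gives

$$g(s)=U(s)-\int_0^s\tilde k_t(s,t)U(t)\,dt.$$

By Gronwall's inequality, $\max_{[0,s]}|U|\le\exp(\max|\tilde k_t|)\max_{[0,s]}|g|$. Differentiating the identity gives

$$g'(s)-U'(s)=-\tilde k_t(s,s)U(s)-\int_0^s\tilde k_{ts}(s,t)U(t)\,dt,$$

and (13) follows. ∎

**THEOREM 4.3**

*(a) For a regular Volterra operator, $M(K)\le\exp B$.*

*(b) For $0<\nu\le1$, $M(J^\nu)=1$.*

*(c) For the Green operator of $-\Delta$ with Dirichlet conditions on a smooth bounded domain, $M(K)=1$.*

Parts (b) and (c) are forms of classical maximum principles.

**Proof.** Let $u\in C(\Omega)$ and $g=Ku\ne0$.

(a) Take $\lambda>B$, and let $t$ maximize $\exp(-\lambda s)|g(s)|$. Then $t>0$, and we may suppose $g(t)>0$. We have $g'(t)\ge\lambda g(t)$ and $\max_{[0,t]}|g|=g(t)$. By (13),

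$$k(t,t)u(t)\ge(\lambda-B)g(t)>0.$$

Thus $\sigma(u)\ge g(t)\ge\exp(-\lambda)\|g\|$. Now let $\lambda\downarrow B$.

(b) The case $\nu=1$ follows from (a). Let $\nu<1$, and first let $u$ be a polynomial. At a point $t$ with $|g(t)|=\|g\|$, multiply (12) by $g(t)$. The integrand becomes nonnegative, and the range $r>1$ alone gives

$$u(t)g(t)\ge\|g\|^2/\Gamma(1-\nu).$$

By uniform approximation and compactness of $[0,1]$, a point with both properties exists for every continuous $u$. Hence $\sigma(u)=\|g\|$.

(c) The open set $\{g>\sigma(u)\}$ lies in the interior of $\Omega$, and $-\Delta g=u\le0$ there. On its boundary $g=\sigma(u)$. By the maximum principle for subharmonic functions, the set is empty. The same argument applies to $-g$. ∎

### 4.2 Kernels violating the maximum principle

By Theorems 4.1 and 4.3, $\Lambda_\infty(\alpha)\le2/\alpha$ for Abel operators of order at most one. Above that order the behaviour changes abruptly.

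**THEOREM 4.4** *Let $K=J^\nu$ with $\nu>1$, and let Assumption 2.3 hold. There is $c>0$ such that*

$$\Lambda_\infty(\alpha)\ge\exp(c\,\alpha^{-1/\nu})$$

*for all small $\alpha$. In particular, $M(J^\nu)=\infty$.*

**Proof.** Choose $q\ge2$ and then $\theta\in(0,1)$ such that

$$\sum_{i\ge2}q^{1-i}(i+1)^{\nu-1}\le\frac18,\qquad q\,\theta^{\nu-1}\le\frac18,\qquad(1-\theta)^{\nu-1}\ge\frac34.$$

For an integer $P\ge2$ let $I_n=[n/P,(n+\theta)/P]$, $0\le n<P$. Put $u=\Gamma(\nu)P^\nu\theta^{-1}(-q)^n$ on $I_n$ and $u=0$ elsewhere. The function $e=\frac14-J^\nu u$ is continuous, and

$$e(t)=\frac14-\sum_{j=0}^{P-1}(-q)^j\,\frac1\theta\int_j^{j+\theta}(Pt-r)_+^{\nu-1}\,dr.$$

For $t\in I_n$ with $n\ge1$, the term $j=n-1$ dominates:

$$(-1)^ne(t)\ge-\frac14+q^{n-1}\Big[(1-\theta)^{\nu-1}-q\,\theta^{\nu-1}-\sum_{i\ge2}q^{1-i}(i+1)^{\nu-1}\Big]\ge\frac{q^{n-1}}4.$$

The last bound also holds for $n=0$, since $e\ge\frac14-\theta^{\nu-1}\ge\frac18$ on $I_0$.

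Define $a=\alpha u/e$ on $\bigcup I_n$ and $a=0$ elsewhere. Then

$$0\le a\le4q\,\Gamma(\nu)\,\theta^{-1}\alpha P^\nu,\qquad K(ae)+\alpha e=\alpha/4.$$

For a sufficiently small $c_0>0$ and $P=\lfloor c_0\alpha^{-1/\nu}\rfloor$ we have $a\le L$. Lemma 2.4 now gives $\alpha\Lambda_\infty(\alpha)\ge4\|e\|\ge q^{P-2}$. ∎

**REMARK 4.5** *For $L<\infty$ the exponent $1/\nu$ is sharp. In the notation of the proof of Theorem 4.1(a), $|e|\le\|w\|+(L/\alpha)J^\nu|e|$. Iteration gives*

$$\alpha\Lambda_\infty(\alpha)\le\sum_{n\ge0}\frac{(L/\alpha)^n}{\Gamma(n\nu+1)},$$

*and the logarithm of this Mittag-Leffler series is $O(\alpha^{-1/\nu})$.*

## 5 Error Bounds

From now on (5) holds with $M<\infty$, $\|y-y^\delta\|\le\delta<1$, and $x^\delta$ is given by (9).

Fix $r_0>0$ with $r_0\ge\|x_0\|+M\|\hat x-x_0\|$. We measure the flatness of $f$ by

$$m(h)=\min\{f(t,\xi+h)-f(t,\xi):\ t\in\Omega,\ -r_0\le\xi\le r_0-h\},\qquad0<h\le2r_0.$$

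As in the method of approximate source conditions (see [1]), we measure the smoothness of the solution by

$$d(R)=\inf\{\|\hat x-x_0-Kv\|:\ v\in C(\Omega),\ \|v\|\le R\}.$$

This concerns $\hat x$ itself, whereas the source condition of [5] concerns $F(\hat x)$.

**THEOREM 5.1** *For $\alpha>0$ and $0<h\le2r_0$,*

$$\|x_\alpha-x_0\|\le M\|\hat x-x_0\|, \tag{14}$$

$$\|x_\alpha-\hat x\|\le Mh+(1+M)\,d\big(m(h)/\alpha\big). \tag{15}$$

*If $f$ is strictly increasing in its second variable and $\hat x-x_0$ lies in the closure of $K(C(\Omega))$, then $\|x^\delta-\hat x\|\to0$ as $\delta\to0$.*

**Proof.** We have $x_\alpha-x_0=Ku$ with $u=(F(\hat x)-F(x_\alpha))/\alpha$. Where $u\,Ku>0$, the numbers $\hat x-x_\alpha$ and $x_\alpha-x_0$ have the same sign, so $|Ku|\le|\hat x-x_0|$. Thus (5) gives (14). In particular, $x_\alpha$ and $\hat x$ take their values in $[-r_0,r_0]$.

Let $v\in C(\Omega)$ with $\|v\|\le m(h)/\alpha$, and put

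$$w=\hat x-x_0-Kv,\qquad g=K(u-v)=x_\alpha-\hat x+w.$$

If $g(t)>\|w\|+h$, then $x_\alpha(t)>\hat x(t)+h$. Hence $u(t)\le-m(h)/\alpha$, and $(u-v)(t)\le0$. Similarly, $g(t)<-\|w\|-h$ implies $(u-v)(t)\ge0$. So $\sigma(u-v)\le\|w\|+h$, and

$$\|x_\alpha-\hat x\|\le\|g\|+\|w\|\le Mh+(1+M)\|w\|.$$

Taking the infimum over $v$ proves (15).

Under the additional hypotheses, $m(h)>0$ and $d(R)\to0$ as $R\to\infty$. Hence $x_\alpha\to\hat x$ as $\alpha\to0$. For each fixed $H\in(0,1]$, Lemma 2.5 then applies to all small $\delta$. This proves the last assertion. ∎

### 5.1 Optimal order for Abel equations

Let $\mathcal S_\gamma$ be the set of $x\in C[0,1]$ with $x(0)=0$, $\|x\|\le1$ and $|x(t)-x(t')|\le3|t-t'|^\gamma$. Take $x_0=0$ and $M=r_0=1$.

**THEOREM 5.2** *Let $K=J^\nu$ and $0<\gamma<\nu\le1$. Let $f(t,\xi)=f(\xi)$ be continuous and strictly increasing, and define $h_\delta$ by*

$$h_\delta^{\nu/\gamma}\,m(h_\delta)=\delta. \tag{16}$$

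*For all sufficiently small $\delta$ and all $\hat x\in\mathcal S_\gamma$,*

$$\|x^\delta-\hat x\|\le c\,h_\delta,$$

*where $c$ depends only on $\nu$, $\gamma$ and $\mu$. For these $\delta$, every reconstruction method has worst-case error at least $h_\delta/2$ on $\mathcal S_\gamma$.*

**Proof.** The function $m$ is continuous, positive and nondecreasing. For small $\delta$, therefore, $h=h_\delta$ is well defined and $h\ge\delta$. Moreover $h\to0$ as $\delta\to0$. Put $\tau=h^{1/\gamma}$, so that $\tau^\nu m(h)=\delta$.

Extend $\hat x$ by zero to the left, and let $g(t)=\tau^{-1}\int_{t-\tau}^t\hat x(r)\,dr$. Then $g$ is $C^1$, it vanishes for $t\le0$, and

$$\|g-\hat x\|\le3h,\qquad|g(t)-g(t-r)|\le3\min\{r^\gamma,\tau^{\gamma-1}r\}\quad(r>0).$$

By (12), or directly if $\nu=1$, we have $g=J^\nu v$ with $v$ continuous and

$$\|v\|\le c_1\tau^{\gamma-\nu}=c_1h\,m(h)/\delta.$$

Here $c_1$ depends only on $\nu$ and $\gamma$, and we may take $c_1\ge7$. Put $H=c_1h$. For $\alpha\le\delta/H$ we have $\|v\|\le m(h)/\alpha$, so (15) gives

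$$\|x_\alpha-\hat x\|\le7h\le H\le\delta/\alpha.$$

Lemma 2.5 yields the upper bound.

For the lower bound, let $\xi\in[-1,1-h]$ attain the minimum in $m(h)$, and assume $\tau\le1/2$. The functions

$$x_1(t)=\xi\min\{2t,1\},\qquad x_2(t)=x_1(t)+(t-1+\tau)_+^\gamma$$

belong to $\mathcal S_\gamma$, and $\|x_2-x_1\|=h$. On the other hand,

$$\|KF(x_2)-KF(x_1)\|\le\frac{\tau^\nu m(h)}{\Gamma(\nu+1)}\le2\delta.$$

The mean of $KF(x_1)$ and $KF(x_2)$ is thus admissible data for both functions. Any reconstruction from it has error at least $h/2$ for one of them. ∎

For $f(\xi)=|\xi|^{q-1}\xi$ with $q\ge1$, (16) gives the rate $\delta^{\gamma/(\nu+q\gamma)}$. The rule (9) uses neither $\gamma$ nor $m$.

### 5.2 Optimality at each solution for Volterra equations

Let $\omega$ be continuous, concave and strictly increasing on $[0,1]$, with $\omega(0)=0$. Put

$$\mathcal C_\omega=\{x\in C[0,1]:\ x(0)=0,\ |x(t)-x(t')|\le\omega(|t-t'|)\}.$$

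Every continuous function vanishing at $0$ lies in some $\mathcal C_\omega$. For $\hat x\in\mathcal C_\omega$ define

$$\varepsilon(\delta)=\max\{\|b\|:\ b\in\mathcal C_\omega,\ \|KF(\hat x+b)-y\|\le\delta\}.$$

The maximum exists because $\mathcal C_\omega$ is compact. If $b$ attains it, then $y$ is admissible data both for $\hat x$ and for $\hat x+b\in\mathcal C_{2\omega}$. Every method therefore has error at least $\varepsilon(\delta)/2$ for one of them, even a method designed for these two functions alone.

**THEOREM 5.3** *Let $K$ be a regular Volterra operator, and take $M=\exp B$ and $x_0=0$. There is a constant $c$, depending only on $k$ and $\mu$, with the following property. For every $f$ satisfying Assumption 2.2, every $\omega$ as above and every $\hat x\in\mathcal C_\omega$,*

$$\|x^\delta-\hat x\|\le c\max\{\varepsilon(\delta),\delta\},$$

*provided that the right side is at most $1$.*

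**Proof.** Put

$$A=1+BM,\qquad Q=\frac{\max|k|}{\min_tk(t,t)}\ge1.$$

Let $u=(F(\hat x)-F(x_\alpha))/\alpha$ and $U(t)=\int_0^tk(r,r)u(r)\,dr$. Since $x_\alpha=Ku$, (13) and (14) give

$$|(x_\alpha-U)'|\le B\|x_\alpha\|\le BM\omega(1).$$

By concavity, $\omega(1)r\le\omega(r)$ on $[0,1]$. Hence the error $e=x_\alpha-\hat x$ has the form

$$e=U+V,\qquad|V(t)-V(t')|\le A\,\omega(|t-t'|). \tag{17}$$

We claim that

$$h>\varepsilon(\delta)\ \text{ and }\ 2AQ\alpha h\le\delta\quad\Longrightarrow\quad\|e\|\le3Ah. \tag{18}$$

Suppose instead that $E=\|e\|>3Ah$. Assume $e(t_1)=E$; the case $e(t_1)=-E$ is symmetric. Since $e(0)=0$, there is a last zero $t_0$ of $e$ before $t_1$. On $[t_0,t_1]$ we have $e\ge0$, hence $u\le0$, and $U$ is nonincreasing. By (17),

$$e(t)\ge E-A\,\omega(t_1-t),\qquad t_0\le t\le t_1. \tag{19}$$

Taking $t=t_0$ gives $\omega(t_1-t_0)>3h$. So there is $\tau$ with $\omega(\tau)=h$, and subadditivity of $\omega$ gives $2\tau<t_1-t_0$. On $I=[t_1-2\tau,t_1]$, (19) yields $e\ge E-2Ah>h$.

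The function

$$b(t)=\omega\big((\tau-|t-t_1+\tau|)_+\big)$$

belongs to $\mathcal C_\omega$, vanishes outside $I$ and has norm $h$. On $I$ we have $0\le b\le e$, so monotonicity gives

$$0\le F(\hat x+b)-F(\hat x)\le-\alpha u\quad\text{on }I.$$

Using $e(t_1-2\tau)\le e(t_1)$ and (17), we conclude that

$$\begin{aligned}\|KF(\hat x+b)-y\|&\le Q\alpha\,\big[U(t_1-2\tau)-U(t_1)\big]\\&\le Q\alpha\,\big[V(t_1)-V(t_1-2\tau)\big]\le2AQ\alpha h\le\delta.\end{aligned}$$

Thus $\varepsilon(\delta)\ge h$, a contradiction. This proves (18).

Now put $H=6AQ\max\{\varepsilon(\delta),\delta\}$. For $\alpha\le\delta/H$, the number $h=\delta/(3AQ\alpha)$ satisfies both hypotheses of (18). Therefore $\|x_\alpha-\hat x\|\le3Ah\le\delta/\alpha$. With $c=18\mu(2+M)AQ$, the proviso ensures $H\le1$, and Lemma 2.5 completes the proof. ∎

### 5.3 Comparison with splitting

The scheme (2) first approximates $F(\hat x)$, which may be much rougher than $\hat x$. The next example shows that the resulting loss cannot always be repaired by the choice of parameters.

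**THEOREM 5.4** *Let $K=J^1$, $x_0=0$, $\hat x(t)=t$ and $y^\delta=y+\delta$. Let $f(t,\xi)=a(t)\xi$, where*

$$a(t)=1+\frac1{1-\log(1-t)}\quad(t<1),\qquad a(1)=1.$$

*Then, with $M=1$, $\|x^\delta-\hat x\|\le9\mu\sqrt\delta$. On the other hand, there is $c>0$ such that, for all small $\delta$ and all $\alpha>0$, $\beta\ge0$, the solution $x$ of (2) satisfies*

$$\|x-\hat x\|\ge c/\log(1/\delta).$$

**Proof.** Take $r_0=1$. Then $m(h)=h$, and $d(1)=0$ because $\hat x=K1$. For $\alpha\le1$, (15) with $h=\alpha$ gives $\|x_\alpha-\hat x\|\le\alpha$. So Lemma 2.5 applies with $H=\sqrt\delta$.

For (2) we have

$$z=(a+\beta)x,\qquad\alpha z'+z=a\hat x\in[0,2],\qquad z(0)=\delta/\alpha.$$

In particular, $0\le z\le\max\{2,z(0)\}$. We may suppose $\eta:=\|x-\hat x\|\le1/8$. Then

$$z(0)\le\frac{2+\beta}8<\frac{7(1+\beta)}8\le z(1).$$

It follows that $z(1)\le2$, hence $\beta\le2$ and $\delta/\alpha\le1/2$. Thus $0\le z\le2$ and $|z'|\le2/\alpha\le1/\delta$. At $t=1-\delta^2$ we obtain

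$$(a(t)-1)\,x(t)=z(t)-z(1)-(1+\beta)\big(x(t)-x(1)\big)\le\delta+3(2\eta+\delta^2).$$

For small $\delta$ we have $x(t)\ge1/2$, while $a(t)-1=1/(1+2\log(1/\delta))$. The lower bound follows. ∎

## 6 Implementation of the Adaptive Rule

For a kernel satisfying (5), the method consists of the following steps.

#### Step I

- Take $M=1$ for Abel operators of order at most one and for the Dirichlet Green operator. Take $M=\exp B$ for a regular Volterra operator.
- Choose $\mu>1$ and put $\alpha_i=\mu^i\delta$ for $0\le i\le N$, with $N$ as in Section 2.1.

#### Step II

- For each $i$, solve the equation of the second kind $KF(x)+\alpha_i(x-x_0)=y^\delta$.
- By Theorem 4.1(a), any approximate solution $x\in C(\Omega)$ satisfies the computable bound
$$\|x-x^\delta_{\alpha_i}\|\le\frac{1+M}{\alpha_i}\,\|KF(x)+\alpha_i(x-x_0)-y^\delta\|,$$
which can be used to stop an inner iteration.

#### Step III

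- Determine $i_*$ from (9) and return $x^\delta_{\alpha_{i_*}}$.
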